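# Uniform logging is the worst case for fold reuse: a sharp bound for every learner and any number of actions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A policy that is selected and evaluated on the same log can be certified as an improvement even when actions have no effect. Dang et al. computed this risk for two actions, equal noise and a greedy learner, and found it largest under uniform logging. We ask whether any other combination of learner, logging policy and noise profile can do worse. In the large-sample limit with $S$ states and $K$ actions, we prove that the expected optimism of any learned deterministic policy is at most $m_K\sqrt{SK/(K-1)}$ times its root-mean-square reported standard error, where $m_K$ is the expected maximum of $K$ independent standard normal variables. The bound is attained for every $S$ and $K$, and only under uniform logging. The same benchmark has the worst large-deviation exponent and, as $S$ grows, the worst false-licence rate uniformly over thresholds. This determines, to within $o(1)$, the smallest critical value that makes reuse valid for all learners and designs. The results follow from a Gaussian extremal inequality that also gives the best constant in the optimizer's curse under unequal variances and arbitrary selection. For two actions we prove a monotonicity in overlap that had been observed numerically.

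## 1. Introduction

A manager reviewing a next-best-action proposal may be shown an estimated gain of six standard errors, computed on the rows that produced the policy. Some of that gain is selection on noise. How much depends on the learner, which the manager may be unable to inspect, and on how often each action was tried. The practical question is how many standard errors reuse can manufacture at most.

Dang et al. [1, Theorem 2] analyse one case: two actions, equally frequent states, constant noise, and a learner that picks the larger cell mean. They prove that the mean of the limiting test statistic is largest under uniform logging. They report the corresponding ordering of false-licence rates as a computation, and place flexible learners between the pooled and the saturated one.

That case does not settle the worst case. Under uneven logging the learner chooses its standard error along with its policy, and it can beat the greedy rule by declining noisy actions unless they look exceptionally good (Remark 1). Unequal noise and additional actions give it more room to do so. We show that this freedom never makes up for leaving the uniform design.

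The paper makes four contributions: (i) an extremal theorem for selection among independent Gaussian estimates (Theorem 1), with a sharp form of the optimizer's curse (Corollary 1); (ii) the worst case of fold reuse over all learners and designs, exact for expected optimism and asymptotically exact for the false-licence rate (Theorem 2); (iii) a proof of the monotonicity observed in [1] (Proposition 1); and (iv) the smallest universally valid critical value, up to $o(1)$ (Corollary 2).

## 2. Related work

*The optimizer's curse.* Selecting the largest of $K$ independent Gaussian errors of variance $\sigma^2$ produces a bias of $\sigma m_K$ [2; 1, Proposition 2]. For unequal variances and an arbitrary selected index $J$, Russo and Zou [3] bound the bias by $(2\mathcal I\,\mathbb E\sigma_J^2)^{1/2}$, where $\mathcal I\le\log K$ is the mutual information between $J$ and the errors; see also [4]. Their bound allows dependence and improves when selection uses little information, but its worst-case constant $\sqrt{2\log K}$ is not attained. For independent Gaussian errors we obtain the best constant for every $K$.

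*Inference after selection.* Protection against every selection rule is the aim of Berk et al. [5], and our statistic $T^\star$ is their maximal $t$-statistic for a class of policies. Bastani et al. [6] optimise policies for statistical significance. Jain et al. [7] correct off-policy evaluation without splitting in a high-dimensional model. These works take the design as given, whereas we maximise over it. Douglas et al. [8] show that uniform logging minimises the worst-case error of evaluating a fixed policy. Under reuse, the same design maximises standardised optimism.

*Extremal properties of the simplex.* Theorem 1(a) is a statement about optimal Gaussian quantisers [9, 10] within the family generated by independent estimates. The simplex mean-width and weak simplex conjectures concern vectors of equal length [11], and a proof has been announced by Mulgund [12]. We do not use it, and it does not cover our problem, in which the lengths vary. Varying lengths can destroy the optimality of the simplex, as Steiner [13] showed under an average-energy constraint.

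## 3. The reuse experiment and the selection functional

### 3.1. Setting and notation

A log has $n$ rows $(s_i,a_i,y_i)$, with $S$ states and $K\ge2$ actions. State $s$ has probability $q_s>0$, and action $a$ is logged there with probability $p_{sa}>0$. Outcomes are $y_i=Q_n(s_i,a_i)+\varepsilon_i$, where the noise has conditional mean zero and conditional variance $\tau_{sa}^2\in(0,\infty)$. We call $(q,p,\tau)$ the *design*. It is *balanced* if each of the three is constant.

For a policy $\pi:\{1,\dots,S\}\to\{1,\dots,K\}$, let $\Delta(\pi)$ be its improvement over the logging policy. As in [1], the doubly robust estimate $\hat\Delta(\pi)$ is the average of

$$\phi_i(\pi)=\hat Q(s_i,\pi(s_i))+\frac{\mathbf 1[a_i=\pi(s_i)]}{p_{s_ia_i}}\big(y_i-\hat Q(s_i,a_i)\big)-y_i,$$

and $\widehat{\rm SE}(\pi)={\rm sd}(\phi(\pi))/\sqrt n$. A *learner* returns an outcome model $\hat Q$ and a policy $\hat\pi$ from these same rows. The policy may depend on the rows in any way.

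### 3.2. Assumptions

Table 1 lists the assumptions. A2 includes the decoupled case $Q_n(s,a)=g(s)$. There $\Delta\equiv0$, so the event $\hat\Delta(\hat\pi)>z\,\widehat{\rm SE}(\hat\pi)$ is a false licence.

**Table 1.** Assumptions and their roles.

| # | Assumption | Role |
|---|---|---|
| A1 | $(s_i,a_i,\varepsilon_i)$ are i.i.d. with a fixed law; propensities are known | independent Gaussian limits for the cells |
| A2 | $Q_n(s,a)\to g(s)$ | the log is decoupled or weakly coupled |
| A3 | $\hat Q(s,a)\to g(s)$ in probability | the outcome model drops out of the limit |

### 3.3. The limit experiment

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $Z_1,\dots,Z_S$ be independent standard normal vectors in $\mathbb R^K$. Define

$$\sigma_{sa}=\tau_{sa}\sqrt{q_s/p_{sa}},\qquad v_{sa}=\sigma_{sa}e_a-\sum_b p_{sb}\sigma_{sb}e_b,$$

$$\Gamma(\pi)=\sum_s\langle v_{s,\pi(s)},Z_s\rangle,\qquad c(\pi)^2=\sum_s|v_{s,\pi(s)}|^2,\qquad T^\star=\max_\pi\frac{\Gamma(\pi)}{c(\pi)}.$$

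Each $v_{sa}$ is non-zero. Also $\sum_ap_{sa}v_{sa}=0$, so $T^\star\ge0$.

**Lemma 1** (Limit under reuse). *Under A1–A3, as $n\to\infty$, $\sqrt n(\hat\Delta(\pi)-\Delta(\pi))\Rightarrow\Gamma(\pi)$ jointly in $\pi$, and $\sqrt n\,\widehat{\rm SE}(\pi)\to c(\pi)$ in probability. Hence every learner satisfies*

$$\limsup_n\Pr\big(\hat\Delta(\hat\pi)-\Delta(\hat\pi)>z\,\widehat{\rm SE}(\hat\pi)\big)\le\Pr(T^\star>z).$$

*On a decoupled log, the learner that maximises its own $t$-statistic attains this limit.*

The proof is in Appendix A. From now on we work in the limit experiment, where a learner is any random policy $\hat\pi$ defined on the same probability space as the $Z_s$.

*The benchmark.* For a standard normal vector $Z=(\xi_1,\dots,\xi_K)$, put

$$M=\sqrt{\tfrac{K}{K-1}}\,\big(\max_a\xi_a-\bar\xi\big),\qquad \mu_K=\mathbb EM=m_K\sqrt{\tfrac K{K-1}},\qquad \varsigma_K^2=\operatorname{Var}M.$$

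Write $\Lambda(t)=\log\mathbb Ee^{tM}$ and $I(x)=\sup_t\{tx-\Lambda(t)\}$. In the balanced design $c(\pi)$ is constant, so the greedy learner attains $T^\star$. Its statistic is

$$T^\circ=S^{-1/2}\sum_{s=1}^SM_s,$$

with $M_s$ independent copies of $M$.

### 3.4. The selection functional

**Definition 1.** *An* arm configuration *is a list of points $v_a=\sigma_ae_a-o$, $a=1,\dots,K$, with $\sigma_a\ge0$ and $o\in\mathbb R^K$. Its selection functional is*

$$\ell_v(Z)=\max_a\{\langle v_a,Z\rangle-\tfrac12|v_a|^2\}=\tfrac12|Z|^2-\tfrac12\min_a|Z-v_a|^2 .$$

*We set $\Psi_0(v)=\mathbb E\ell_v$, and $\Psi_\beta(v)=\beta^{-1}\log\mathbb Ee^{\beta\ell_v}$ for $0<\beta<1$.*

Each state of a design gives an arm configuration $v_s$, as does any positive multiple of it. The usual linearisation of a self-normalised ratio [14] separates the states:

$$\max_\pi\{\lambda\Gamma(\pi)-\tfrac12\lambda^2c(\pi)^2\}=\sum_s\ell_{\lambda v_s}(Z_s),\qquad \tfrac12T^{\star2}=\sup_{\lambda>0}\sum_s\ell_{\lambda v_s}(Z_s).\tag{1}$$

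A *centred regular simplex* of radius $r$ has $|v_a|=r$ and $\langle v_a,v_b\rangle=-r^2/(K-1)$ for $a\ne b$. Its functional is distributed as $rM-r^2/2$.

## 4. Theory

### 4.1. The extremal configuration

**Theorem 1** (The regular simplex is extremal). *Let $K\ge2$ and $0\le\beta<1$. Over arm configurations, every maximising sequence of $\Psi_\beta$ is bounded, the maximum is attained, and every maximiser is a centred regular simplex. In particular:*

(a) *$\mathbb E\ell_v\le\mu_K^2/2$, with equality exactly at centred regular simplices of radius $\mu_K$.*

(b) *For $0<\beta<1$, $\ \log\mathbb Ee^{\beta\ell_v}\le\sup_{t\ge0}\{\Lambda(t)-t^2/(2\beta)\}$.*

*Proof.* The argument studies the normalised rate $\kappa_{ab}$ at which arms $a$ and $b$ tie for first place. At a maximiser, the first-order conditions give the noisy arms a common average tie rate. Two single-crossing comparisons then show that a noisier arm has a strictly smaller tie rate with every third arm. These facts are compatible only when all arms are alike. Appendix B.1 gives the full argument. □

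**Corollary 1** (Sharp optimizer's curse). *Let $\epsilon_1,\dots,\epsilon_K$ be independent centred normal errors with variances $\sigma_a^2$. Let $J$ be any random index and $w_a=\Pr(J=a)$. Then*

$$|\mathbb E\epsilon_J|\le\mu_K\Big(\sum_a\sigma_a^2\,w_a(1-w_a)\Big)^{1/2},$$

*with equality when the variances are equal and $J$ selects the largest error.*

*Proof.* Write $\epsilon_a=\sigma_a\xi_a$ and take $o=(\sigma_aw_a)_a$. Then $\mathbb E\langle v_J,Z\rangle=\mathbb E\epsilon_J$ and $\mathbb E|v_J|^2=\sum_a\sigma_a^2w_a(1-w_a)$. Theorem 1(a) gives $\lambda\mathbb E\epsilon_J-\frac12\lambda^2\mathbb E|v_J|^2\le\frac12\mu_K^2$ for every $\lambda>0$. Optimise over $\lambda$, and repeat with $-\epsilon$. In the stated equality case both sides equal $\sigma m_K$. □

Optimising over the $\sigma_a$ and the signs of the errors gives a scale-free form. For every rule that selects one of $K$ independent normal variables,

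$$\sum_a\operatorname{Corr}\big(\xi_a,\mathbf 1[J=a]\big)^2\le\frac{K}{K-1}\,m_K^2,$$

where a constant indicator contributes zero.

### 4.2. Reusing a fold: the worst learner on the worst design

**Theorem 2** (Worst case of reuse). *Fix $K\ge2$.*

(i) Optimism. *For every $S$, design and learner,*

$$\mathbb E\,\Gamma(\hat\pi)\le\mu_K\sqrt S\,\big(\mathbb E\,c(\hat\pi)^2\big)^{1/2}.$$

*The greedy learner on the balanced design attains equality. Equality requires $p_{sa}=1/K$ for all $s$ and $a$.*

(ii) False-licence rate. *As $S\to\infty$,*

$$\sup_{z}\Big|\sup_{\rm designs}\Pr(T^\star>z)-\Pr(T^\circ>z)\Big|\to0 .$$

(iii) Tail. *For every $S$, every design and every $z>\mu_K\sqrt S$,*

$$\Pr(T^\star>z)\le SK\big(2+(z+1)\log S\big)\,e^{-S\,I(z/\sqrt S)}.$$

*The exponent is that of $T^\circ$ and cannot be improved.*

The proof is in Appendix B.2. The supremum in (ii) includes designs that change with $S$ and whose propensities and variances span arbitrarily many orders of magnitude. No overlap floor is imposed.

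*Remark* 1 (The learner and the design must be optimised together). On a fixed uneven design the greedy learner need not be the worst. Take $K=2$, identical states, constant noise and a vanishing propensity. After rescaling, each state offers a choice between the points $e_1$ and $0$. A learner that takes the rare action when $\xi_1>t$ has drift $\sqrt S\,\Phi'(t)/\sqrt{1-\Phi(t)}$. This is $0.564\sqrt S$ for the greedy threshold $t=0$ and $0.636\sqrt S$ at $t=0.61$. Both lie below $\mu_2\sqrt S=0.798\sqrt S$.

The example also shows that estimating the baseline matters. If $o$ is fixed at zero, as for a known baseline, equal variances give drift at most $m_2\sqrt S=0.564\sqrt S$ and are no longer extremal.

### 4.3. Two actions: an exact ordering

**Proposition 1** (Monotonicity in overlap). *Let $K=2$ and let $T$ be the limiting statistic of the greedy learner. For every $S$, design and $z$, $\Pr(T>z)\le\Pr(T^\circ>z)$. If $q$ and $\tau$ are constant and $p_{s1}=p$ in every state, then $\Pr(T>z)$ is non-increasing in $|p-\frac12|$.*

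The second statement is the one checked on a grid in [1, Appendix B.6]. The proof is in Appendix B.3.

## 5. The instrument: a critical value for reused folds

Let $z^\star_{S,K}(\alpha)$ be the smallest threshold with $\Pr(T^\star>z)\le\alpha$ for every design. By Lemma 1, $\hat\Delta-z^\star_{S,K}(\alpha)\widehat{\rm SE}$ is an asymptotically valid lower confidence bound for every learner under A1–A3. Any smaller threshold fails for some learner on some decoupled log.

**Corollary 2** (Universal critical value). *For fixed $K$ and $\alpha\in(0,1)$,*

$$z^\star_{S,K}(\alpha)=\mu_K\sqrt S+\varsigma_K\,\Phi^{-1}(1-\alpha)+o(1)\qquad(S\to\infty).$$

*Proof.* Combine Theorem 2(ii) with the central limit theorem for $T^\circ$. □

**Table 2.** The coefficient of $\sqrt S$ in three valid critical values, and the spread $\varsigma_K$.

| $K$ | Sharp, $\mu_K$ | Bonferroni, $\sqrt{2\log K}$ | Scheffé, $\sqrt{K-1}$ | $\varsigma_K$ |
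|---|---|---|---|---|
| 2 | 0.798 | 1.177 | 1.000 | 0.603 |
| 3 | 1.036 | 1.482 | 1.414 | 0.582 |
| 4 | 1.189 | 1.665 | 1.732 | 0.568 |
| 8 | 1.522 | 2.039 | 2.646 | 0.532 |

With four actions, 27 state cells and $\alpha=0.05$, the two leading terms give about 7.1, against 8.6 for Bonferroni and 10.1 for Scheffé. On a balanced decoupled log of that size the greedy learner averages 6.2 standard errors, so the proposal of Section 1 would be unremarkable.

## 6. Discussion

A reviewer who knows only the numbers of states and actions can bound what reuse contributes to a reported statistic. The bound cannot be improved, because the simplest learner attains it on a balanced randomised experiment. This gives no reason to avoid randomisation: the comparison is in units of the reported standard error, and poor overlap can make that error very large.

The results have four limitations. (i) At a fixed $S$, exact domination of the false-licence rate is proved only for the greedy learner with two actions. In general we have the exact optimism bound, the tail bound, and the limit in $S$, for which we give no convergence rate. (ii) The limit $n\to\infty$ is taken first, so sparsely filled cells are not covered. (iii) The proof uses independence between arms, which clustered rows can violate. We do not know whether Theorem 1 extends to arbitrary sets of $K$ points. (iv) Policies play one action per state. Stochastic policies can point in any direction in the span of the $v_{sa}$, and their maximal statistic is $\chi_{S(K-1)}$ under every design.

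## Appendix A. Supporting material for Section 3

*Proof of Lemma 1.* Put $R_i=\mathbf 1[a_i=\pi(s_i)]/p_{s_ia_i}-1$. Then

$$\phi_i(\pi)=R_i\varepsilon_i+\big[Q_n(s_i,\pi(s_i))-Q_n(s_i,a_i)\big]-R_i\,(\hat Q-Q_n)(s_i,\pi(s_i)).$$

The bracket has mean $\Delta(\pi)$ and is uniformly $o(1)$, so its average is $\Delta(\pi)+o_p(n^{-1/2})$. Since $\mathbb E[R_i\mid s_i]=0$, the average of the last term is a sum over states of products $o_p(1)O_p(n^{-1/2})$. Both terms are uniformly $o_p(1)$, so neither affects the limiting sample variance.

The sums of $\varepsilon_i/\sqrt n$ over the cells $(s,b)$ converge jointly to independent normal variables with variances $q_sp_{sb}\tau_{sb}^2$. Hence $n^{-1/2}\sum_iR_i\varepsilon_i\Rightarrow\Gamma(\pi)$, jointly over the finitely many policies, and $\mathbb ER_i^2\varepsilon_i^2=c(\pi)^2$. The remaining claims follow by taking the maximum over $\pi$, whose limit $T^\star$ has no atoms. □

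## Appendix B. Proofs for Section 4

### Appendix B.1. Proof of Theorem 1

Fix $\beta$ and write $\omega=1-\beta$. Let $C_K$ be the supremum of $\Psi_\beta$ with $K$ arms. It is finite because $\ell_v\le|Z|^2/2$, and $C_1=0$ is attained.

*Step 1: existence.* Any $k$ points of an arm configuration have $\Psi_\beta\le C_k$. Indeed, the coordinates $o'$ of $o$ belonging to the omitted arms add the independent term $-\langle o',Z\rangle-|o'|^2/2$ to the functional, and this changes $\Psi_\beta$ by $-\omega|o'|^2/2$.

Suppose inductively that $C_1<\dots<C_{K-1}$ are attained. Extend a maximiser by an arm with $\sigma_K=1$ and $o_K=0$. The new point is distinct from the others, so it strictly increases $\ell_v$ on an open set. Thus $C_K>C_{K-1}$.

If a maximising sequence were unbounded, we could pass to a subsequence along which $k<K$ points converge and the others tend to infinity. The escaping points drop out of the pointwise limit of $\ell_v$. Fatou's lemma with the upper envelope $|Z|^2/2$ then bounds the limiting value by $C_k$, or by $-\infty$ if $k=0$, a contradiction. So the points are bounded. The parameters are too, since $\sigma_a\le|v_a-v_b|$. By continuity the maximum is attained.

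Fix a maximiser. Its points are distinct because $C_K>C_{K-1}$, so at most one $\sigma_a$ vanishes. If $K=2$, rotate the plane to make $v_1-v_2$ a positive multiple of $e_1-e_2$. We may thus assume $\sigma_1=\sigma_2>0$ in that case.

*Step 2: first-order conditions.* The Gaussian change of measure $Z\mapsto Z-\beta o$ gives

$$\Psi_\beta=\frac1\beta\log\mathbb Ee^{\beta\max_aY_a}-\frac\omega2|o|^2,\qquad Y_a=\sigma_a\xi_a+\omega\sigma_ao_a-\frac{\sigma_a^2}2 .$$

At $\beta=0$ the first term means $\mathbb E\max_aY_a$. The $Y_a$ are independent and almost surely distinct. Let $J$ index the largest, and put $N=\mathbb Ee^{\beta Y_J}$. Let $\tilde P$ have density $e^{\beta Y_J}/N$, and set $w_a=\tilde P(J=a)>0$. Differentiating in $o_a$ gives

$$o_a=\sigma_aw_a,\qquad\text{so}\qquad \mathbb EY_a=\sigma_a^2(\omega w_a-\tfrac12).\tag{2}$$

Let $F_a$ be the distribution function of $Y_a$, with density $f_a$ when $\sigma_a>0$. For $a\ne b$, labelled so that $\sigma_a>0$, define the tie rate

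$$\kappa_{ab}=\kappa_{ba}=\frac1{Nw_aw_b}\int e^{\beta t}f_a(t)\prod_{c\ne a,b}F_c(t)\,dF_b(t).$$

Now vary $\sigma_a^2$, keeping $o_a=\sigma_aw_a$ with $w_a$ frozen. The function $y\mapsto\mathbb E[e^{\beta Y_J}/\beta\mid Y_a=y]$, or $\mathbb E[Y_J\mid Y_a=y]$ if $\beta=0$, has derivative $e^{\beta y}\prod_{c\ne a}F_c(y)$. By the heat equation, the derivative of $\Psi_\beta$ in $\sigma_a^2$ is therefore

$$(\omega w_a-\tfrac12)w_a+\tfrac12\Big(\beta w_a+w_a\sum_{b\ne a}w_b\kappa_{ab}\Big)-\tfrac\omega2w_a^2=\frac{w_a}2\Big(\sum_{b\ne a}w_b\kappa_{ab}-\omega(1-w_a)\Big).$$

At $\sigma_a=0$ this is a right derivative, which exists because the other $F_c$ are then smooth. Consequently

$$\sum_{b\ne a}\frac{w_b}{1-w_a}\,\kappa_{ab}\le\omega,\qquad\text{with equality if }\sigma_a>0.\tag{3}$$

*Step 3: two arms against the rest.* Fix distinct arms with $\sigma_a\ge\sigma_b>0$. Put

$$d^2=\sigma_a^2+\sigma_b^2,\qquad\theta=\sigma_a^2/d^2,\qquad\bar\theta=1-\theta\le\theta,\qquad\kappa=\kappa_{ab}.$$

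The variables $U=Y_a-Y_b$ and $\bar Y=\bar\theta Y_a+\theta Y_b$ are independent, with $Y_a=\bar Y+\theta U$ and $Y_b=\bar Y-\bar\theta U$. The variance of $\bar Y$ is $\rho^2=\theta\bar\theta d^2$. By (2), $U\sim\mathcal N(\eta d^2,d^2)$ with

$$\eta=\omega(\theta w_a-\bar\theta w_b)+\tfrac12-\theta.\tag{4}$$

Let $\psi$ be the density of $\bar Y$ and let $F=\prod_{c\ne a,b}F_c$. For $c\ne a,b$ define

$$G(y)=\int e^{\beta t}F(t)\psi(t-y)\,dt,\qquad h_c(y)=\frac1{G(y)}\int e^{\beta t}\psi(t-y)\prod_{j\ne a,b,c}F_j(t)\,dF_c(t).$$

Put $h=\sum_ch_c$, which is zero if $K=2$. Integration by parts gives $(\log G)'=\beta+h$. We need two properties:

$$\text{each }h_c\text{ is strictly decreasing},\qquad h'>-1/\rho^2.\tag{5}$$

To verify them, let $\nu_y$ be the probability law with density $e^{\beta t}F(t)\psi(t-y)/G(y)$. These laws form an exponential family in $t$ with natural parameter $y/\rho^2$. If $\sigma_c>0$, then $h_c(y)=\int(f_c/F_c)\,d\nu_y$, which strictly decreases in $y$ because $f_c/F_c$ is strictly decreasing. If $\sigma_c=0$, then $Y_c=0$ and

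$$\frac1{h_c(y)}=\int_0^\infty e^{\beta t}\frac{F(t)}{F(0)}\frac{\psi(t-y)}{\psi(-y)}\,dt,$$

which strictly increases in $y$. Finally, $h'=(\log G)''=\operatorname{Var}_{\nu_y}(t)/\rho^4-1/\rho^2$. This proves (5).

Let $X_a$ and $X_b$ have the laws of $|U|$ under $\tilde P$ given $J=a$ and given $J=b$. With $f_U$ the density of $U$, we have

$$f_a(t)f_b(t)=f_U(0)\psi(t),\qquad f_a(t)F_b(t)=\int_0^\infty f_U(x)\psi(t-\theta x)\,dx.$$

The first identity gives $N\kappa w_aw_b=f_U(0)G(0)$. So $X_a$ and $X_b$ have densities on $(0,\infty)$

$$k_a(x)=\kappa w_b\,e^{\eta x-x^2/(2d^2)}\frac{G(\theta x)}{G(0)},\qquad k_b(x)=\kappa w_a\,e^{-\eta x-x^2/(2d^2)}\frac{G(\bar\theta x)}{G(0)}.\tag{6}$$

The second identity and its counterpart for $b$ give

$$w_c\kappa_{ac}=\mathbb Eh_c(\theta X_a),\qquad w_c\kappa_{bc}=\mathbb Eh_c(\bar\theta X_b).\tag{7}$$

Write $r_a=\mathbb Eh(\theta X_a)$ and $r_b=\mathbb Eh(\bar\theta X_b)$. By (3) and (7), $r_a=\omega(1-w_a)-\kappa w_b$ and $r_b=\omega(1-w_b)-\kappa w_a$. Thus

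$$r_a-r_b=(\omega-\kappa)(w_b-w_a).\tag{8}$$

Integrating $k_a'$ over $(0,\infty)$ and substituting (4) gives

$$\mathbb EX_a/d^2=\kappa w_b+\eta+\theta(\beta+r_a)=\tfrac12-(\omega-\kappa)\bar\theta w_b.$$

In the same way, $\mathbb EX_b/d^2=\frac12-(\omega-\kappa)\theta w_a$. Hence

$$\mathbb EX_b-\mathbb EX_a=d^2(\omega-\kappa)(\bar\theta w_b-\theta w_a).\tag{9}$$

*Step 4: the inequality $\theta w_a\ge\bar\theta w_b$.* Suppose it fails. Then $w_a<w_b$, and by (5) and (6) the function

$$\frac1x\log\frac{k_a(x)}{k_b(x)}=\frac{\log(w_b/w_a)}x+2\eta+\int_{\bar\theta}^{\theta}\big(\beta+h(ux)\big)\,du$$

is strictly decreasing. Both densities integrate to one, so $k_a-k_b$ changes sign exactly once, from positive to negative. We can therefore couple $X_a\le X_b$, with strict inequality having positive probability. By (9), $\omega>\kappa$. Using (5) twice, then (9) and (8),

$$r_a-r_b\le\mathbb E\big[h(\bar\theta X_a)-h(\bar\theta X_b)\big]<\frac{\bar\theta(\mathbb EX_b-\mathbb EX_a)}{\rho^2}=(\omega-\kappa)\Big(\frac{\bar\theta}\theta w_b-w_a\Big)\le r_a-r_b.$$

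This contradiction proves the inequality.

If $\sigma_a=\sigma_b$, applying it in both orders gives $w_a=w_b$. By (2) the two arms then have the same law, so $\kappa_{ac}=\kappa_{bc}$ for every third arm $c$.

*Step 5: if $\sigma_a>\sigma_b$, then $\kappa_{ac}<\kappa_{bc}$ for every third arm $c$.* Suppose first that $\sigma_b>0$. By (6), the log-ratio of the densities of $\theta X_a$ and $\bar\theta X_b$ at $y$ is

$$\log\frac{\bar\theta w_b}{\theta w_a}+\frac{\eta y}{\theta\bar\theta}+\frac{y^2}{2d^2}\big(\bar\theta^{-2}-\theta^{-2}\big).$$

This is strictly convex, and it is non-positive at zero by Step 4. It therefore changes sign exactly once on $(0,\infty)$, from negative to positive. So $\theta X_a$ strictly dominates $\bar\theta X_b$ stochastically, and the claim follows from (5) and (7).

If $\sigma_b=0$, the definition of the tie rates gives

$$w_c\kappa_{bc}=(f_c/F_c)(0),\qquad w_c\kappa_{ac}=\tilde{\mathbb E}\big[(f_c/F_c)(Y_a)\mid J=a\big].$$

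The second quantity is smaller, because $Y_a>Y_b=0$ when $J=a$.

*Step 6: conclusion.* Suppose the $\sigma_a$ are not all equal, so that $K\ge3$. Let $a$ have the largest value and $b$ the smallest. For any third arm $c$, apply Steps 4 and 5 to the pairs $(c,b)$ and $(a,c)$. This gives

$$\kappa_{ac}\le\kappa_{ab}\le\kappa_{cb},$$

with at least one strict inequality. The weighted average in (3) is therefore strictly smaller for $a$ than for $b$. But it equals $\omega$ for $a$ and is at most $\omega$ for $b$, a contradiction.

All the $\sigma_a$ are thus equal and positive. Step 4 gives $w_a=1/K$, and (2) shows that $v$ is a centred regular simplex. Parts (a) and (b) follow by maximising over its radius $r$, with $t=\beta r$ in (b). □

### Appendix B.2. Proof of Theorem 2

Write $\mu=\mu_K$ and $\varsigma=\varsigma_K$.

*Part (i).* By (1) and Theorem 1(a), for every $\lambda>0$,

$$\lambda\,\mathbb E\Gamma(\hat\pi)-\tfrac12\lambda^2\,\mathbb Ec(\hat\pi)^2\le\tfrac12S\mu^2.$$

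If $\mathbb E\Gamma(\hat\pi)>0$, take $\lambda=\mathbb E\Gamma(\hat\pi)/\mathbb Ec(\hat\pi)^2$ to obtain the bound. The benchmark attains it because $c$ is constant there and $\mathbb ET^\circ=\mu\sqrt S$. Equality forces each $\lambda v_s$ to be a centred regular simplex. The only linear relation among its vertices has equal coefficients, so $\sum_ap_{sa}v_{sa}=0$ forces $p_{sa}=1/K$.

*Part (ii).* It suffices to show that, for every sequence of designs and every fixed $x$,

$$\limsup_{S\to\infty}\Pr(T^\star>\mu\sqrt S+x)\le1-\Phi(x/\varsigma).\tag{10}$$

The balanced design attains this limit. Monotonicity in $x$ and continuity of $\Phi$ then make the convergence uniform. Below, $C$ and $c_0$ denote positive constants depending only on $K$.

Put $\ell_s(u)=\ell_{e^uv_s}(Z_s)$ and

$$\delta_s(u)=\tfrac12\mu^2-\mathbb E\ell_s(u)\ge0,\qquad\delta=\sum_s\delta_s,\qquad R(u)=\sum_s\big(\ell_s(u)-\mathbb E\ell_s(u)\big).$$

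By (1), for large $S$ the event in (10) implies that some $u$ satisfies

$$R(u)-\delta(u)>\mu x\sqrt S.\tag{11}$$

*Only boundedly many scales matter.* For $r>0$ and $t\ge0$, we have $rt-r^2/2\le\min(r,1/r)(t+t^3)$. Hence

$$\ell_s(u)\le\chi_s(u)(|Z_s|+|Z_s|^3),\qquad\chi_s(u)=\max_a\exp\big(-\big|u+\log|v_{sa}|\big|\big).$$

With probability tending to one, $\sum_s(|Z_s|+|Z_s|^3)^2\le CS$. For large $S$, (11) implies $\sum_s\ell_s(u)\ge S\mu^2/4$, so on this event Cauchy–Schwarz gives $\sum_s\chi_s(u)^2\ge c_0S$.

Now $\int\sum_s\chi_s^2\,du\le KS$, and each $\chi_s^2$ changes by a factor of at most $e^2$ on a unit interval. So at most $e^2K/c_0$ intervals $[j,j+1]$, $j\in\mathbb Z$, contain such a $u$. Their union $\mathcal U$ is deterministic.

*Scales with a large deficit are negligible.* Let $b_s(u)=e^u\min_a|v_{sa}|$. The point $y$ of $e^uv_s$ nearest to $Z_s$ satisfies $b_s\le|y|\le b_s+2|Z_s|$. We have $\ell_s=\langle y,Z_s\rangle-|y|^2/2$ and, almost everywhere, $\ell_s'=\langle y,Z_s\rangle-|y|^2$. These differ from the constants $-b_s^2/2$ and $-b_s^2$ by at most $C(b_s|Z_s|+|Z_s|^2)$. Therefore

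$$\operatorname{Var}\ell_s+\operatorname{Var}\ell_s'\le C(1+b_s^2),\qquad b_s^2\le C(1+\delta_s).\tag{12}$$

The function $B(u)=S+\sum_sb_s(u)^2$ is at most $C(S+\delta(u))$, and it changes by a factor of at most $e^2$ on a unit interval. Let $A\ni u_0$ be an interval of length $|A|\le1$. Independence across states and integration of $R'$ give

$$\mathbb E|R(u_0)|\le C\sqrt{B(u_0)},\qquad\mathbb E\sup_{u\in A}|R(u)-R(u_0)|\le C|A|\sqrt{B(u_0)}.\tag{13}$$

It follows that $\sup_{\mathcal U}|R|/\sqrt{S+\delta}=O_p(1)$. So, with probability tending to one, $R-\delta\le-S^{3/4}/2$ wherever $u\in\mathcal U$ and $\delta(u)\ge S^{3/4}$. Only $\mathcal U_0=\{u:\delta(u)<S^{3/4}\}$ can contribute to (11), and we may assume this set is non-empty.

*The remaining scales are nearly balanced.* Fix $0<\epsilon<\mu$. By the boundedness and equality statements of Theorem 1, there is $\gamma>0$ with the following property. Any arm configuration with $\Psi_0>\mu^2/2-\gamma$ lies, point by point, within $\epsilon$ of a centred regular simplex of radius $\mu$. At each $u\in\mathcal U_0$ this applies to all but at most $S^{3/4}/\gamma$ states.

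For large $S$, any two points $u,u'\in\mathcal U_0$ share such a state, so $e^{|u-u'|}\le(\mu+\epsilon)/(\mu-\epsilon)$. Since $\epsilon$ is arbitrary, the diameter of $\mathcal U_0$ tends to zero. Fixing $u_0\in\mathcal U_0$, we obtain from (13)

$$\sup_{u\in\mathcal U_0}|R(u)-R(u_0)|=o_p(\sqrt S).$$

At $u_0$, compare each non-exceptional state with its nearby simplex, and each exceptional state with any centred regular simplex of radius $\mu$. The comparison functionals are $\mu M_s-\mu^2/2$, with $M_s$ independent copies of $M$. In a non-exceptional state the two functionals differ by at most $\epsilon(|Z_s|+\mu+\epsilon)$. In an exceptional state, (12) bounds the variance of the difference by $C(1+\delta_s)$. Thus

$$\operatorname{Var}\Big(R(u_0)-\mu\sum_s(M_s-\mu)\Big)\le C\epsilon^2S+C(1+\gamma^{-1})S^{3/4}.$$

Letting $S\to\infty$ and then $\epsilon\to0$ gives $R(u_0)/\sqrt S\Rightarrow\mathcal N(0,\mu^2\varsigma^2)$. Since $\delta\ge0$, (11) now yields (10).

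*Part (iii).* Write $M=\max_aW_a$, where the $W_a$ are standard normal with correlations $-1/(K-1)$. The residuals $W_b+W_1/(K-1)$ are independent of $W_1$. Hence $M$ has density $K\Phi'(y)H(y)$, where

$$H(y)=\Pr\Big(\max_{b\ne1}\big(W_b+\tfrac{W_1}{K-1}\big)\le\tfrac{Ky}{K-1}\Big).$$

The function $H$ is non-decreasing and non-constant. It is log-concave, because marginals of log-concave functions are log-concave [15].

Tilting $M$ by $e^{tM}$ gives a density proportional to $\Phi'(y-t)H(y)$. Its mean exceeds $t$ by the monotonicity of $H$. Its variance is at most one, because a log-concave reweighting cannot increase the variance of a normal law [15]. So $t\Lambda''(t)\le t<\Lambda'(t)$ for $t>0$, and $\Lambda'(t)/t$ is strictly decreasing.

Put $x=z/\sqrt S>\mu$. Choose $t>0$ with $\Lambda'(t)=x$, and set $\beta=t/x\in(0,1)$. The monotonicity just proved shows that the supremum in Theorem 1(b) is attained at this $t$, with value $\Lambda(t)-tx/2$. For each fixed $\lambda$, Markov's inequality gives

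$$\Pr\Big(\sum_s\ell_{\lambda v_s}(Z_s)\ge\tfrac12(z^2-1)\Big)\le e^{1/2}e^{-S(tx-\Lambda(t))}=e^{1/2}e^{-SI(x)}.\tag{14}$$

Every $c(\pi)$ lies in $[b,\sqrt S\,b]$ for one of the $SK$ numbers $b=|v_{sa}|$. For each such $b$, consider the values

$$\lambda=\frac zb\Big(1+\frac1z\Big)^{-j},\qquad j\in\mathbb Z,\quad0\le j\le\frac{z+1}2\log S.$$

For every $\pi$, one of these satisfies $z\le\lambda c(\pi)\le z+1$. If $\Gamma(\pi)>z\,c(\pi)$, then (1) shows that the event in (14) occurs for that $\lambda$. A union bound proves the stated inequality.

Finally, Cramér's theorem gives $S^{-1}\log\Pr(T^\circ>x\sqrt S)\to-I(x)$, so the exponent is sharp. □

### Appendix B.3. Proof of Proposition 1

For $K=2$ the vectors $v_{s1}$ and $v_{s2}$ point in opposite directions. The greedy statistic is therefore $T=\sum_sc_s|\zeta_s|/(\sum_sc_s^2)^{1/2}$. Here the $\zeta_s$ are independent standard normal variables, and $c_s$ equals $|v_{s1}|$ or $|v_{s2}|$ according to the sign of $\zeta_s$. In particular, $(c_s)$ is independent of $(|\zeta_s|)$.

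Write $(|\zeta_1|,|\zeta_2|)=R(\cos A,\sin A)$, with $A$ uniform on $[0,\pi/2]$ and independent of $R$. For $t\in[0,\pi/2]$,

$$|\zeta_1|\cos t+|\zeta_2|\sin t=R\cos(A-t).$$

The distance $|A-t|$ decreases stochastically as $t$ approaches $\pi/4$. So bringing two squared weights closer together, with their sum fixed, stochastically increases a weighted sum of the $|\zeta_s|$.

A vector majorised by another is reached from it by finitely many such operations [16]. The constant vector is majorised by every non-negative vector with the same sum, so conditioning on $(c_s)$ proves the first claim.

For the second claim, condition on the number of states in which the rarer action is selected. The normalised squared weights take two values with ratio $(\max(p,1-p)/\min(p,1-p))^2$. Increasing $|p-\frac12|$ increases this ratio, which increases the weight vector in the majorisation order. The conditioning variable is ${\rm Binomial}(S,\frac12)$ for every $p$, so averaging over it completes the proof. □
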